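# Identifiability of Binary-Response Latent Class Models through Direct Covariate Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent class models often let covariates act directly on the item responses. The standard identifiability conditions, including those of Ouyang and Xu (2022), require the model to be identifiable without these effects. We ask when the direct effects identify the model by themselves. We consider binary items, the logit link, class-invariant slopes, and one covariate per item that varies while the membership covariates stay fixed. We require identifiability, up to relabeling, whenever every two of the $C$ classes differ on some item with a nonzero slope.

For crossed item covariates, this holds if and only if each covariate takes at least $2C$ values. The earlier bound, for a single item, was $C^2+2C-1$. Almost every set of $\lfloor 5C/2\rfloor+2$ covariate patterns also suffices, whatever the number of items. If all items share one covariate with infinitely many values, identifiability holds for every $C$ if and only if the nonzero slopes are linearly independent over the rationals. For dependent slopes we bound the number of classes at which identifiability fails, and determine it exactly for two items.

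## 1 Introduction

Latent class models explain the dependence among categorical responses by an unobserved partition of the population. In the regression latent class model (RegLCM) of Huang and Bandeen-Roche (2004), primary covariates determine the class probabilities. Secondary covariates shift the log-odds of each response by an amount common to all classes. Examples of secondary covariates are the time allowed for an item, its position in a booklet, and the intensity of a stimulus.

Without covariates, identifiability usually rests on three sufficiently informative groups of items (Kruskal, 1977; Allman, Matias, & Rhodes, 2009). For cognitive diagnosis models (CDMs), it rests on conditions on the $Q$-matrix (Xu, 2017; Gu & Xu, 2019). Ouyang and Xu (2022) carried such conditions over to models with covariates. They first identify the latent class model at each covariate value and then recover the regression coefficients. Recent work continues to use covariate-free conditions (Huang, Ouyang, & Kang, 2026).

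Covariates are known to help in other settings (Hui & Walter, 1980; Kasahara & Shimotsu, 2009). A RegLCM has a particular source of information: a secondary covariate moves every class along the same logistic curve. This leads to our question. *How must the secondary covariates vary for the direct effects alone to identify the model, with no rank condition on the items?*

The closest earlier result concerns one binary item. Follmann and Lambert (1991) showed that $C$ classes are identifiable from $n$ covariate values if $C\le\sqrt{n+2}-1$, that is, if $n\ge C^2+2C-1$. We know of no later improvement of this bound.

We answer the question for binary items, under the design and separation conditions of Section 2.

1. For one item, and for any number of items with crossed covariates, exactly $2C$ values per covariate are needed.
2. Full crossing can be replaced by about $5C/2$ covariate patterns in general position.
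3. When the items share one covariate, even a continuum of values can fail. The obstruction is an integer relation among the slopes. For example, two items identify up to two classes if their slopes are equal, up to five if the ratio is $2$, and any number if the ratio is irrational.

Section 2 gives the models and reviews earlier conditions. Section 3 shows that covariate-free identifiability is not necessary. Section 4 states the main results, Section 5 illustrates them, and Section 6 discusses their limits. All proofs are in the Supplemental Material.

## 2 Model Setup and Existing Works

### 2.1 Regression Latent Class Models

A subject has a latent class $L\in\{0,\dots,C-1\}$ and binary responses $R_1,\dots,R_J$. The primary covariates are $x\in\{1\}\times\mathbb R^p$ and the secondary covariates are $z=(z_1,\dots,z_J)\in\mathbb R^J$. The responses are independent given $(L,x,z)$, and

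$$
P(L=c\mid x,z)=\eta_c(x)=\frac{\exp(x^T\beta_c)}{\sum_l\exp(x^T\beta_l)},\qquad
P(R_j=1\mid L=c,x,z)=F(\gamma_{jc}+\lambda_jz_j).
$$

Here $\beta_0=0$ and $F(y)=1/(1+e^{-y})$. All of $(\beta,\gamma,\lambda)$ are unknown. We assume the following throughout.

**(D)** The response probabilities are given on a set $\mathcal X\times\mathcal Z$ of covariate values, where $\mathcal X$ spans $\mathbb R^{p+1}$.

Thus $z$ can vary while $x$ is fixed. The case $p=0$ is allowed. We call $\mathcal Z$ the *design*, and write $n_j$ for the number of values of $z_j$ in it. The design is *crossed* if $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_J$. It is *shared* if $\mathcal Z=\{(t,\dots,t):t\in I\}$ for some $I\subseteq\mathbb R$.

Two parameters are *equivalent* if they give the same response probabilities on $\mathcal X\times\mathcal Z$. A parameter is *identifiable* if every equivalent parameter is a relabeling of it. This means $\lambda'=\lambda$, $\gamma'_{jc}=\gamma_{j\sigma(c)}$ and $\beta'_c=\beta_{\sigma(c)}-\beta_{\sigma(0)}$ for a permutation $\sigma$.

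The items in $\mathcal A=\{j:\lambda_j\ne0\}$ are called *active*. A parameter is *separated* if it satisfies the following condition.

**(S)** For all $c\ne c'$ there is an active item $j$ with $\gamma_{jc}\ne\gamma_{jc'}$.

In this paper, the model is called *strictly identifiable* if every separated parameter is identifiable. No further null set is excluded, and the competing parameter need not be separated.

### 2.2 Cognitive Diagnosis Models as Special RegLCMs

In a regression CDM (RegCDM), the classes are attribute profiles $\alpha\in\{0,1\}^K$. A known binary $J\times K$ matrix $Q$ has nonzero rows $q_j$, and $\gamma_{j\alpha}$ depends only on the attributes marked in $q_j$. The matrix is *complete* if its rows include all $K$ unit vectors.

In the regression DINA model, $\gamma_{j\alpha}=\gamma_j^+$ if $\alpha\ge q_j$ entrywise and $\gamma_{j\alpha}=\gamma_j^-$ otherwise, where $\gamma_j^+>\gamma_j^-$. For these restricted models, competing parameters are taken from the same model.

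### 2.3 Identifiability Conditions in Existing Literature

Theorem 3 of Ouyang and Xu (2022) splits the items into three groups whose class-conditional probability matrices have Kruskal ranks summing to at least $2C+2$. Their Theorem 2 asserts that, under a parameter count and full-rank design matrices, local identifiability is equivalent to full column rank of the covariate-free Jacobian.

Without covariates, $2C-1$ items that each distinguish all classes guarantee identifiability, and fewer may not (Tahmasebi, Motahari, & Maddah-Ali, 2018). The DINA model without covariates needs a complete $Q$, three items per attribute, and distinct columns after an identity block is removed (Gu & Xu, 2019).

For a single response, Kaptein and Ketelaar (2018) review the bound of Follmann and Lambert (1991), and Grün and Leisch (2008) treat multinomial mixtures. Auder, Gassiat, and Loum (2021) and Li, Zhang, and Bing (2026) study class-specific slopes. With several items a further problem arises: the intercepts found for different items must be matched into classes.

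## 3 Non-necessity of the Covariate-Free Conditions

We begin with one item. The true slope has the smallest absolute value compatible with any distribution of intercepts.

**Proposition 1.** *Let $\mu$ and $\mu'$ be probability measures on $\mathbb R$, where $\mu$ has at most $m$ support points. Suppose that*

$$
\int F(\gamma+\lambda z)\,d\mu(\gamma)=\int F(\gamma+\lambda' z)\,d\mu'(\gamma)
$$

*at $2m$ distinct values of $z$. Then $\operatorname{sign}\lambda'=\operatorname{sign}\lambda$ and $|\lambda'|\ge|\lambda|$. If $\mu'$ also has at most $m$ support points, then $\lambda'=\lambda$. Whenever $\lambda'=\lambda\ne0$, we have $\mu'=\mu$.*

The proof adapts the idea by which Lindsay (1989) identifies the common variance of a normal mixture from $2m$ moments. It uses a nonnegative function with prescribed double zeros, a classical device in moment problems (Karlin & Studden, 1966).

**Proposition 2.** *Consider the regression DINA model under (D), with any design in which $n_j\ge4$ for all $j$. Every parameter with all slopes nonzero is identifiable if and only if $Q$ is complete. If $Q$ is the identity matrix and some $n_j\le3$, then some such parameter is not identifiable.*

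For example, let $K=2$, let item 1 measure only the first attribute, and let items 2 to 5 measure only the second. The parameter count of Ouyang and Xu (2022) holds, since $31\ge23$. The covariate-free Jacobian is rank deficient everywhere, by the perturbation in the proof of their Proposition 2(i). Yet four values of one shared covariate identify every parameter with nonzero slopes.

Hence the "only if" part of their Theorem 2 fails. The non-identifiability in their Proposition 2(ii) holds at special parameters, such as those with no covariate effects, but need not hold generically. The reason is that perturbations made separately at each covariate value need not preserve the regression structure. The example does not affect their sufficient conditions.

## 4 Sufficient and Necessary Identifiability Conditions

### 4.1 Item-Specific Covariates

**Theorem 1 (Strict and Local Identifiability for Crossed Designs).** *Consider a RegLCM with $C$ classes and any $J\ge1$, under (D).*

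1. *For any design, strict identifiability requires $n_j\ge2C$ for all $j$.*
2. *For a crossed design, this condition is also sufficient. Under it, the Jacobian of the response probabilities with respect to the free entries of $(\beta,\gamma,\lambda)$ has full column rank at every separated parameter.*

Part 1 concerns the worst case over separated parameters. Particular parameters may need fewer values. By part 2, the Fisher information is nonsingular when finitely many covariate patterns, forming such a design, all have positive probability.

For RegCDMs the requirement depends on the item and not on the total number of classes.

**Proposition 3 (Strict Identifiability for RegCDMs).** *Under (D), a RegCDM with a crossed design is strictly identifiable if $n_j\ge2^{K_j+1}$ for all $j$, where $K_j$ is the number of attributes required by item $j$.*

A crossed design in Theorem 1 has at least $(2C)^J$ patterns. Far fewer are enough.

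**Theorem 2 (Strict Identifiability for Small Designs).** *Let $n\ge\lfloor5C/2\rfloor+2$. For Lebesgue-almost every $(z^1,\dots,z^n)\in(\mathbb R^J)^n$, the RegLCM under (D) with $\mathcal Z=\{z^1,\dots,z^n\}$ is strictly identifiable.*

The exceptional set consists of designs: one design outside it works for all separated parameters at once. The smallest strictly identifying design therefore has between $2C$ and $\lfloor5C/2\rfloor+2$ patterns, for every $J$.

### 4.2 A Shared Covariate

Now let the design be shared, with $I$ infinite. Proposition 1 identifies the slopes and the distribution of the intercepts of each active item. What may fail is the matching across items.

Call $\lambda$ *$C$-identifying* if every separated $C$-class parameter with slopes $\lambda$ is identifiable. Consider two different distributions of the active intercept vector, with $C$ and $C'$ support points, that give the same response probabilities on the active items at slopes $\lambda$. Let $N(\lambda)$ be the least possible value of $C+C'$, with $N(\lambda)=\infty$ if there is no such pair.

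A *relation* is a nonzero $k\in\mathbb Z^{\mathcal A}$ with $\sum_jk_j\lambda_j=0$. We measure its size by

$$
H(k)=\prod_{j:\,k_j\ne0}(|k_j|+2).
$$

**Theorem 3 (Identifiability for a Shared Covariate).** *Assume (D), with a shared design and $I$ infinite.*

1. *If there is no relation, then $N(\lambda)=\infty$ and $\lambda$ is $C$-identifying for every $C$.*
2. *Otherwise let $H^*$ be the minimum of $H(k)$ over all relations. Then $2\sqrt{H^*}\le N(\lambda)\le H^*$. The vector $\lambda$ is $C$-identifying if $C^2<H^*$, and is not if $2C\ge H^*$.*

For fixed $C$ and $J$, failure is thus confined to an explicit finite list of hyperplanes of slopes.

When there is only one relation up to multiples, $N(\lambda)$ can be found exactly. Let $W(k)$ be the largest coefficient of the polynomial $\prod_{j:\,k_j\ne0}(1+y+\dots+y^{|k_j|+1})$.

**Theorem 4 (Exact Threshold for One Relation).** *In the setting of Theorem 3, suppose that the relations are the nonzero integer multiples of one vector $k$. Then*

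$$
N(\lambda)=\begin{cases}H(k)&\text{if }\sum_jk_j\text{ is odd},\\ H(k)-W(k)&\text{if }\sum_jk_j\text{ is even}.\end{cases}
$$

*The vector $\lambda$ is $C$-identifying if $2C<N(\lambda)$. This condition is also necessary if $\sum_jk_j$ is odd or if $k$ has an even number of nonzero entries.*

*In particular, suppose there are two active items and $|\lambda_1/\lambda_2|=a/b$ in lowest terms, with $a\le b$. Then $\lambda$ is $C$-identifying if and only if*

$$
2C<\begin{cases}(a+2)(b+2)&\text{if }ab\text{ is even},\\ (a+2)(b+1)&\text{if }ab\text{ is odd}.\end{cases}
$$

For up to eight classes we obtain a complete answer for all $J$ and all slopes.

**Corollary 1.** *In the setting of Theorem 3, consider the ratios $|\lambda_i/\lambda_j|$ over distinct active items $i,j$.*

1. *For $C\le2$, every $\lambda$ is $C$-identifying.*
2. *For $3\le C\le5$, $\lambda$ is $C$-identifying if and only if no ratio equals $1$.*
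3. *For $6\le C\le8$, $\lambda$ is $C$-identifying if and only if no ratio equals $1$, $2$ or $3$.*

**Remark 1.** For a fixed $\lambda$ with $N(\lambda)>2C$, almost every choice of $\lfloor5C/2\rfloor+2$ values of the shared covariate already identifies all separated parameters with slopes $\lambda$. Here the exceptional choices may depend on $\lambda$.

## 5 Examples

**Example 1 (Equal slopes).** Take two items with a shared covariate and $\lambda_1=\lambda_2\ne0$. Let $a,b,c$ be distinct. Three equally likely classes with intercepts $(a,b),(b,c),(c,a)$ give the same response probabilities as three with intercepts $(b,a),(c,b),(a,c)$.

**Example 2 (Slopes in ratio two).** Take a shared covariate $t$ and $\lambda=(1,2)$. In the table, cell $(v_1,v_2)$ stands for a class with intercepts $(-\log v_1,-\log v_2)$.

| | $v_2=1$ | $v_2=2$ | $v_2=3$ |
|---|---:|---:|---:|
| $v_1=1$ | 2 | −6 | 4 |
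| $v_1=2$ | −15 | 36 | −21 |
| $v_1=3$ | 30 | −66 | 36 |
| $v_1=4$ | −17 | 36 | −19 |

The positive entries, divided by 144, are the class probabilities of one six-class model. The negative entries, divided by $-144$, give another. All row and column sums vanish, and the entries $\nu(v)$ satisfy

$$
\sum_v\frac{\nu(v)}{(e^t+v_1)(e^{2t}+v_2)}=0\quad\text{for all }t.
$$

So the two models agree at every covariate value, although they have no class in common. By Theorem 4, this cannot happen with five classes.

**Example 3 (Eight classes).** For one item and $C=8$, Theorem 1 requires 16 covariate values, compared with 79 in the bound of Follmann and Lambert (1991). For a test of any length, 22 patterns drawn independently from a density on $\mathbb R^J$ give strict identifiability with probability one.

## 6 Discussion

For binary items under (D) and (S), direct effects can replace the rank conditions on the items. With item-specific covariates, the amount of variation needed is linear in the number of classes. With a shared covariate, identifiability also depends on the integer relations among the slopes. In particular, constraining two items to have the same nonzero direct effect destroys strict identifiability once $C\ge3$.

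Several questions remain open. When the slopes satisfy two or more independent relations and $C\ge9$, Theorem 3 leaves a gap between $\sqrt{H^*}$ and $H^*/2$. For a single relation with an even sum and an odd number of nonzero entries, we determine the least total $C+C'$, but not the least common number of classes at which identifiability fails.

We have not treated polytomous items or other links. Condition (D) also excludes a covariate that enters both regressions, such as gender in the data example of Ouyang and Xu (2022). Finally, identifiability does not guarantee precise estimates in moderate samples.

---

# Supplemental Material

Section A states five lemmas and derives the results of the paper from them. Section B proves the lemmas.

## A Proofs of Propositions and Theorems

We use the coordinates $u_j=e^{\lambda_jz_j}$ and $v_j=e^{-\gamma_j}$, in which

$$
F(\gamma_j+\lambda_jz_j)=\frac{u_j}{u_j+v_j}.
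$$

Measures on intercepts are written in either $\gamma$ or $v$. The first lemma is classical (Cole & Cole, 1941). It says that a logistic curve is a continuous mixture of steeper ones.

**Lemma 1.** *For $0<\rho<1$ there is a probability density $g_\rho$ on $(0,\infty)$ such that*

$$
\frac{u^\rho}{1+u^\rho}=\int_0^\infty\frac{u}{u+w}\,g_\rho(w)\,dw\qquad(u>0).
$$

**Proof of Proposition 1.** Each side is strictly increasing, constant or strictly decreasing in $z$ according to the sign of its slope. So the signs agree. If both slopes vanish there is nothing more to prove. Otherwise, replacing $z$ by $-z$ if necessary, assume both are positive.

Let $u_1,\dots,u_{2m}$ be the values of $e^{\lambda z}$. List the atoms of $\mu$ as $v_1,\dots,v_m$, with repetitions if needed. Partial fractions give constants $\kappa_i$ with

$$
h(v):=\frac{\prod_{c=1}^m(v-v_c)^2}{\prod_{i=1}^{2m}(v+u_i)}=1+\sum_{i=1}^{2m}\kappa_i\frac{u_i}{u_i+v}.\tag{1}
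$$

Suppose that a probability measure $\xi$ on $(0,\infty)$ gives each function $u_i/(u_i+v)$ the same integral as $\mu$ does. Then $\int h\,d\xi=\int h\,d\mu=0$. Since $h\ge0$, the measure $\xi$ is carried by $\{v_1,\dots,v_m\}$.

If $\rho=\lambda'/\lambda<1$, Lemma 1 gives, with $u=e^{\lambda z}$,

$$
F(\gamma'+\lambda'z)=\int_0^\infty\frac{u}{u+e^{-\gamma'/\rho}w}\,g_\rho(w)\,dw.
$$

Thus the law of $e^{-\gamma'/\rho}w$, with $\gamma'\sim\mu'$ and $w\sim g_\rho$ independent, is such a measure $\xi$. It has no atoms, a contradiction. Hence $\lambda'\ge\lambda$. If $\mu'$ also has at most $m$ support points, symmetry gives equality.

If $\lambda'=\lambda$, take $\xi=\mu'$. Both measures are then carried by the same set of at most $m$ points. The Cauchy matrix $(1/(u_i+v_c))$ over the distinct $v_c$ has full column rank, so $\mu'=\mu$. ∎

Now fix $\lambda$ and $\mathcal Z$. For a finitely supported signed measure $\nu$ on intercept vectors and a set $S$ of items, put

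$$
T_S\nu(z)=\sum_\gamma\nu(\gamma)\prod_{j\in S}F(\gamma_j+\lambda_jz_j).
$$

For a probability measure, this is the probability that $R_j=1$ for all $j\in S$. These quantities determine the response distribution.

An *axis line* is a line parallel to a coordinate axis. A *core* on a nonempty set $S\subseteq\mathcal A$ is a nonzero, finitely supported signed measure $\nu$ on $\mathbb R^S$ such that $\nu$ sums to zero on every axis line and $T_S\nu=0$ on $\mathcal Z$.

**Lemma 2.**

(a) *Suppose a separated $C$-class parameter has an equivalent parameter with the same slopes that is not a relabeling. Then there is a core with at most $2C$ atoms, each a subvector of an intercept vector of one of the two parameters.*

(b) *If there is a core with at most $C$ atoms of each sign, then some separated $C$-class parameter with slopes $\lambda$ is not identifiable.*

(c) *For a shared design, $N(\lambda)$ is the least number of atoms of a core.*

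**Lemma 3.** *For $j\in S$, let $V_j\subset(0,\infty)$ have $D_j$ elements and put $\pi_j(u)=\prod_{a\in V_j}(u+a)$. The formulas*

$$
P(u)=\sum_v\nu(v)\prod_{j\in S}\frac{\pi_j(u_j)}{u_j+v_j},\qquad
\nu(v)=\frac{P(-v)}{\prod_{j\in S}\pi_j'(-v_j)}\tag{2}
$$

*are mutually inverse bijections between signed measures on $\prod_jV_j$ and polynomials of degree at most $D_j-1$ in each $u_j$. Moreover, $T_S\nu=P(u)\prod_ju_j/\pi_j(u_j)$. All axis-line sums of $\nu$ vanish if and only if $P$ has degree at most $D_j-2$ in each $u_j$.*

For a given core, we take $V_j$ to be the set of values of $v_j$ on its support, and call $P$ its polynomial.

**Proof of Proposition 2.** Let $Q$ be complete, so that the parameter is separated. Proposition 1 with $m=2$, applied at one value of $x$, shows that an equivalent parameter has the same $\lambda_j$ and $\gamma_j^\pm$.

A core from Lemma 2(a) would have $D_j\le2$ for all $j$. Its polynomial would be a nonzero constant, contradicting $T_S\nu=0$. Hence the equivalent parameter is a relabeling. The relabeling is trivial because the intercept vectors agree and are distinct.

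If the $k$th unit vector is not a row of $Q$, then that profile and the zero profile have the same intercepts. Take class probabilities that do not depend on $x$. Moving mass between the two profiles gives a continuum of equivalent parameters.

Finally, let $Q$ be the identity and $n_j\le3$. Take the attributes independent of each other and of $x$, so that the responses are independent. Item $j$ then has four free parameters: its attribute's prevalence, $\gamma_j^-$, $\gamma_j^+$ and $\lambda_j$. They enter through at most three probabilities. By invariance of domain, this continuous map is not injective. ∎

**Proof of Theorem 1.**

*Step 1: Necessity.* Suppose $n_j<2C$. Fix the parameters of the other items, with intercepts that do not depend on the class. Let the class probabilities be independent of $x$. Restrict to $\lambda_j>0$ and $\gamma_{j0}<\dots<\gamma_{j,C-1}$.

This gives an open subset of $\mathbb R^{2C}$ consisting of separated parameters, no two of which are relabelings. They enter the response distribution only through $n_j$ probabilities. By invariance of domain, two of them are equivalent.

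*Step 2: Sufficiency.* By Proposition 1, applied to each item at one value of $x$, equivalent parameters have the same slopes. A core from Lemma 2(a) has $D_j\le2C\le n_j$. Its polynomial has degree less than $n_j$ in $u_j$ and vanishes on a product of sets of sizes $n_j$. It is therefore zero, a contradiction.

*Step 3: The Jacobian.* Let dots denote derivatives in a direction that annihilates all response probabilities. Fix $x\in\mathcal X$.

For an active item $j$, choose $2C$ values of $z_j$. Form (1) with $m=C$ and $v_c=e^{-\gamma_{jc}}$, and put $p_i=\sum_c\eta_cu_i/(u_i+v_c)$. Since $\dot u_i=(\dot\lambda_j/\lambda_j)u_i\log u_i$,

$$
0=\sum_i\kappa_i\dot p_i=\sum_c\dot\eta_c\{h(v_c)-1\}+\sum_c\eta_ch'(v_c)\dot v_c+\frac{\dot\lambda_j}{\lambda_j}\sum_c\eta_cv_c\sum_i\frac{\kappa_iu_i\log u_i}{(u_i+v_c)^2}.
$$

The first two sums vanish, because $h(v_c)=h'(v_c)=0$ and $\sum_c\dot\eta_c=0$. The function $h(v)/(v-v_c)^2$ is $O(v^{-2})$ at infinity. Its only poles are simple ones at the $-u_i$, with residues $\kappa_iu_i/(u_i+v_c)^2$. Integrating its partial fraction expansion gives

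$$
\sum_i\frac{\kappa_iu_i\log u_i}{(u_i+v_c)^2}=-\int_0^\infty\frac{h(v)}{(v-v_c)^2}\,dv<0.
$$

Hence $\dot\lambda_j=0$. For an inactive item, the derivative of $P(R_j=1\mid x,z)$ is affine in $z_j$ with slope $\dot\lambda_j\sum_c\eta_cF'(\gamma_{jc})$. So again $\dot\lambda_j=0$.

Write $v_{jc}=e^{-\gamma_{jc}}$. Differentiating the probability that all active responses equal one now gives

$$
\sum_c\Big(\dot\eta_c-\eta_c\sum_{j\in\mathcal A}\frac{\dot v_{jc}}{u_j+v_{jc}}\Big)\prod_{j\in\mathcal A}\frac1{u_j+v_{jc}}=0\quad\text{on }\mathcal Z.\tag{3}
$$

Fix an active $j$ and let $a$ range over the distinct $v_{jc}$. The functions $(u_j+a)^{-1}$ and $(u_j+a)^{-2}$ are linearly independent on any $2C$ positive points, because a nontrivial combination has a nonzero numerator of degree less than $2C$. Their products over $j$ are therefore independent on the crossed design.

By (S), the products occurring in (3) are distinct. Thus $\dot\eta_c=0$, and $\dot\gamma_{jc}=0$ for active $j$. For inactive $j$, the same independence applied to the items $\mathcal A\cup\{j\}$ gives $\eta_cF'(\gamma_{jc})\dot\gamma_{jc}=0$. Finally, $\dot\eta(x)=0$ gives $x^T\dot\beta_c=0$ for all $x\in\mathcal X$, so $\dot\beta=0$. ∎

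**Proof of Proposition 3.** Each parameter has at most $m_j=2^{K_j}$ distinct intercepts on item $j$. Proposition 1 with $m=m_j$ identifies $\lambda_j$. A core from Lemma 2(a) has $D_j\le2m_j\le n_j$, and Step 2 above applies. ∎

The remaining proofs use a counting lemma.

**Lemma 4.** *Let $E\subset\mathbb R^s$ be finite and nonempty. Suppose every axis line in direction $j$ that meets $E$ contains at least $d_j$ points of $E$. Put $H=\prod_jd_j$, and let $W$ be the largest coefficient of $\prod_j(1+y+\dots+y^{d_j-1})$. Then $|E|\ge H$. For every hyperplane $\Pi=\{y:\sum_jy_j=b\}$, we also have $|E\setminus\Pi|\ge H-W$.*

**Proof of Theorem 2.** Almost every design has $n_j=n\ge2C$ for all $j$, so the slopes are identified. By Lemma 2(a), it suffices to show that almost every design admits no core with at most $2C$ atoms, for any slopes. Cores on one item are excluded as in Step 2 above. Fix $S$ with $s=|S|\ge2$.

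*Step 1: Counting parameters.* Replace each coordinate of each atom by its rank in $V_j$. The support of a core becomes a pattern $E\subseteq\prod_j\{1,\dots,D_j\}$ that uses every coordinate value. It has $|E|\le2C$, and each axis line meeting it contains at least two of its points. There are finitely many such patterns.

Fix one, and let $U$ be the space of arrays on $E$ with zero axis-line sums. Up to scale, the candidate cores and their slopes are indexed by a manifold $M$. It is the product of the ordered node sets $V_j$, the nonzero slopes, and the unit sphere of $U$. Thus

$$
\dim M=\sum_jD_j+s+\dim U-1.
$$

Number the coordinates so that $D_s$ is largest. Form a bipartite graph whose vertices are the $L_1$ lines in direction 1 and the $L_2$ lines in direction 2 that meet $E$. Its edges are the points of $E$. The graph is simple and has minimum degree at least two. Its number $\omega$ of components therefore satisfies $\omega\le|E|/4$ and $\omega\le L_1/2$. Its incidence matrix has rank $L_1+L_2-\omega$, so

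$$
\dim U\le|E|-L_1-L_2+\omega.
$$

If $s=2$, then $L_1+L_2=D_1+D_2$, and $\dim M\le\frac54|E|+1$.

If $s\ge3$, consider the $D_s$ slices of $E$ with fixed last coordinate. By Lemma 4, the projection of each slice along direction 1 or 2 has at least $2^{s-2}$ points. Hence

$$
L_1+L_2-\omega\ge\tfrac32\,2^{s-2}D_s\ge sD_s\ge\sum_jD_j.
$$

Since $s-1\le2^{s-2}\le|E|/4$, we get $\dim M\le|E|+s-1\le\frac54|E|$. In both cases $\dim M\le\lfloor5C/2\rfloor+1<n$.

*Step 2: Exceptional designs.* This step follows the dimension argument of Sontag (2002). For $\theta\in M$, let $f(\theta,z)=T_S\nu(z)$. This function is analytic, and $f(\theta,\cdot)\not\equiv0$ on $\mathbb R^S$ by Lemma 3.

Suppose $f(\theta,z^i)=0$ for $i=1,\dots,n$. Each zero has finite order, so there are multi-indices $\tau_i$ with

$$
\partial_z^{\tau_i}f(\theta,z^i)=0,\qquad\nabla_z\partial_z^{\tau_i}f(\theta,z^i)\ne0.
$$

For fixed $(\tau_i)$, these conditions define a submanifold of $M\times(\mathbb R^S)^n$ of codimension $n$. Its dimension is less than $sn$, so its projection to $(\mathbb R^S)^n$ is a null set. A countable union over $S$, $E$ and $(\tau_i)$ completes the proof. ∎

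From now on the design is shared and $I$ is infinite. A nonzero real exponential sum has finitely many real zeros. So the polynomial $P$ of a core satisfies

$$
P\big((e^{\lambda_jt})_{j\in S}\big)=0\quad\text{for all }t\in\mathbb R.\tag{4}
$$

In particular, the cores do not depend on $I$.

**Lemma 5.** *If a core on $S$ has $N$ atoms, there are distinct vectors $\mathbf a,\mathbf b$ of positive integers, indexed by $S$, such that*

$$
\sum_j|\lambda_j|a_j=\sum_j|\lambda_j|b_j,\qquad\prod_j(a_j+1)\le N,\qquad\prod_j(b_j+1)\le N.
$$

**Proof of Theorem 3.** Given a core with $N$ atoms, Lemma 5 yields a relation $k_j=\operatorname{sign}(\lambda_j)(a_j-b_j)$, extended by zero outside $S$. A relation has at least two nonzero entries, so $|S|\ge2$. Also $(a_j+1)(b_j+1)\ge2(|k_j|+2)$. Therefore $N^2\ge4H(k)$.

By Proposition 1 and Lemma 2(a) and (c), this proves part 1, the lower bound on $N(\lambda)$, and identifiability when $C^2<H^*$.

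Conversely, let $k$ be a relation with support $S$. Write $k^+$ and $k^-$ for its positive and negative parts. Choose any sets $V_j$ of sizes $|k_j|+2$, and apply (2) to the binomial

$$
B(u)=u^{k^+}-u^{k^-}.
$$

It has degree $|k_j|$ in $u_j$ and satisfies (4). By Lemma 3,

$$
\nu(v)=\frac{B(-v)}{\prod_j\pi_j'(-v_j)}\tag{5}
$$

is a core. The numerator is

$$
B(-v)=\pm\,v^{k^-}\big\{v^k-(-1)^{\sum_jk_j}\big\},\tag{6}
$$

where the leading sign does not depend on $v$. The denominator of (5) changes sign between adjacent grid points.

Choose the grid so that $v^k>1$ throughout. Then $\nu$ has $H(k)$ atoms, with at most $\lceil H(k)/2\rceil$ of each sign. Lemma 2(b) and (c) finish the proof. ∎

**Proof of Theorem 4.**

*Step 1: Lower bound.* Let $\nu$ be a core on $S$, with polynomial $P\ne0$. By (4), the coefficients of $P$ sum to zero over each set of exponents $\mathbf a$ with a common value of $\sum_j\lambda_ja_j$. Hence $S$ contains the support of $k$, and $P$ is a linear combination of differences $u^{\mathbf a}-u^{\mathbf b}$ with $\mathbf a-\mathbf b\in\mathbb Zk$. Each difference is divisible by $B$. Thus $P=BG$, where $G\ne0$ has degree at most $D_j-2-|k_j|$ in $u_j$.

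Let $E=\{v\in\prod_jV_j:G(-v)\ne0\}$. By the degree bounds, $E$ is nonempty, and each line in direction $j$ that meets $E$ contains at least $|k_j|+2$ of its points. Restrict to a nonempty slice of $E$ in which the coordinates outside the support of $k$ are fixed. By (2), each point of this slice with $B(-v)\ne0$ is an atom of $\nu$.

If $\sum_jk_j$ is odd, (6) never vanishes, and Lemma 4 gives at least $H(k)$ atoms. If it is even, (6) vanishes exactly on the hyperplane $\sum_jy_j=0$ in the coordinates $y_j=k_j\log v_j$. Lemma 4 then gives at least $H(k)-W(k)$ atoms.

*Step 2: Attainment.* For an odd sum, the core in the proof of Theorem 3 attains the bound.

For an even sum, use (5) with $y_j$ ranging over a translate of $\{0,\dots,|k_j|+1\}$. Choose the translates so that a most frequent value of $\sum_jy_j$ is zero. Exactly $W(k)$ grid points then receive mass zero. This proves the formula for $N(\lambda)$. Sufficiency of $2C<N(\lambda)$ follows from Proposition 1 and Lemma 2.

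*Step 3: Necessity.* By Lemma 2(b), it is enough that the numbers of positive and negative atoms differ by at most one. For an odd sum this was shown in the proof of Theorem 3.

Suppose the sum and the number of nonzero entries of $k$ are both even. Then $\Delta=\sum_{j:k_j\ne0}(|k_j|+1)$ is even. The polynomial defining $W(k)$ is symmetric and unimodal, so in Step 2 we may center every range at zero. The reflection $y\mapsto-y$ multiplies the sign of the denominator of (5) by $(-1)^\Delta=1$, and it reverses the sign of (6). The two signs therefore occur equally often.

For two items, $k$ has entries of absolute values $b$ and $a$, so $H(k)=(a+2)(b+2)$ and $W(k)=a+2$. Since $a$ and $b$ are coprime, $\sum_jk_j$ is even exactly when $ab$ is odd. ∎

**Proof of Corollary 1.** Consider a core on $S$ with at most 16 atoms. Lemma 5 gives $|S|\ge2$.

If $|S|=2$, the ratio of the larger absolute slope to the smaller is rational. Theorem 4, applied to these two items, gives at least 6 atoms for ratio 1, at least 12 for ratios 2 and 3, and at least 18 otherwise.

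Suppose $|S|\ge3$. In Lemma 5, neither $\mathbf a$ nor $\mathbf b$ is the all-ones vector $\mathbf 1$, since that vector alone minimizes the weighted sum. So the core has at least $3\cdot2^{|S|-1}$ atoms. Hence $|S|=3$ and there are at least 12 atoms. Each of $\mathbf a-\mathbf1$ and $\mathbf b-\mathbf1$ must have a single nonzero entry, equal to 1 or 2. These entries are in different positions, so some ratio equals 1 or 2.

Proposition 1 and Lemma 2(a) now give all the sufficiency claims. For necessity, apply Lemma 2(b) to the two-item cores from the proof of Theorem 4. They have 3 atoms of each sign for ratio 1, and 6 of each sign for ratios 2 and 3. ∎

**Proof of Remark 1.** Repeat the proof of Theorem 2 with the slopes fixed and $z=(t,\dots,t)$. The dimension of $M$ only decreases. The function $t\mapsto f(\theta,t)$ is not identically zero, since otherwise $\theta$ would define a core for $I=\mathbb R$ with at most $2C$ atoms. Step 2 then applies with $\mathbb R$ in place of $\mathbb R^S$. ∎

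## B Proofs of Lemmas

**Proof of Lemma 1.** The function $f(\zeta)=1/(1+\zeta^\rho)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. It is bounded near zero and tends to zero at infinity. Cauchy's formula on a keyhole contour gives

$$
f(u)=\frac1\pi\int_0^\infty\frac{-\operatorname{Im}f(-w+i0)}{u+w}\,dw=\int_0^\infty\frac{w}{u+w}\,g_\rho(w)\,dw,
$$

where

$$
g_\rho(w)=\frac{\sin\pi\rho}{\pi}\,\frac{w^{\rho-1}}{1+2w^\rho\cos\pi\rho+w^{2\rho}}>0.
$$

Letting $u\downarrow0$ shows that $\int g_\rho=1$. Subtracting the identity from one proves the lemma. ∎

**Proof of Lemma 2.** We start with two observations.

First, suppose $\nu\ne0$ is finitely supported on $\mathbb R^{\mathcal A}$ and $T_S\nu=0$ on $\mathcal Z$ for every $S\subseteq\mathcal A$, including the empty set. Choose a minimal $S$ on which the marginal of $\nu$ is nonzero. Then $S\ne\emptyset$, and by minimality this marginal has zero axis-line sums. It is a core with no more atoms than $\nu$.

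Second, extend a core on $S$ to further items by setting their intercepts to zero. Then $T_{S'}\nu=0$ on $\mathcal Z$ for every $S'$. If $S'\supseteq S$, this holds because $T_S\nu$ is a factor. Otherwise it holds because the marginal on $S'$ is zero.

(a) For $x\in\mathcal X$, let $\mu_x=\sum_c\eta_c(x)\delta_{\gamma_{\mathcal Ac}}$, where $\gamma_{\mathcal Ac}=(\gamma_{jc})_{j\in\mathcal A}$. Define $\mu'_x$ in the same way. If $\mu_x\ne\mu'_x$ for some $x$, apply the first observation to their difference.

Otherwise, by (S), one relabeling gives $\gamma'_{\mathcal Ac}=\gamma_{\mathcal Ac}$ and $\eta'_c(x)=\eta_c(x)$ for all $c$ and $x$. Then $\beta'=\beta$ by (D). The parameters must therefore differ in the intercepts of an inactive item $j$. For any $x\in\mathcal X$, the measure

$$
\nu=\sum_c\eta_c(x)\{F(\gamma_{jc})-F(\gamma'_{jc})\}\delta_{\gamma_{\mathcal Ac}}
$$

is nonzero. Equivalence on the items $S\cup\{j\}$ gives $T_S\nu=0$ for all $S\subseteq\mathcal A$. The first observation applies again.

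(b) Extend the core to all items and write it as $\nu^+-\nu^-$. The two parts have equal mass, and we may assume that $\nu^+$ has at least as many atoms as $\nu^-$. Add to both the same nonnegative measure, carried by points with new and distinct active coordinates, so that the first has exactly $C$ atoms. Then normalize.

We obtain two different probability measures with the same response probabilities. Each is a $C$-class model with class probabilities independent of $x$, after splitting an atom of the second if necessary. The first is separated.

(c) The first observation turns an indistinguishable pair with $C$ and $C'$ support points into a core with at most $C+C'$ atoms. By the second, the normalized positive and negative parts of an extended core form such a pair. ∎

**Proof of Lemma 3.** The polynomials $\pi_j(u_j)/(u_j+a)$, for $a\in V_j$, are nonzero multiples of the Lagrange basis at the nodes $-a$. Their products over $j$ form a basis of the stated polynomial space, and evaluation at $u=-v$ gives the inverse formula. The formula for $T_S\nu$ follows from the definition.

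The coefficient of $u_j^{D_j-1}$ in $P$ is a combination of the basis products in the other variables. Its coefficients are the line sums of $\nu$ in direction $j$. So it vanishes exactly when those sums do. ∎

**Proof of Lemma 4.** We use the theorem of de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk (1951): an antichain in a product of chains of sizes $d_1,\dots,d_s$ has at most $W$ elements.

We argue by induction on $s$. The case $s=1$ is clear. For $s\ge2$, there are at least $d_j$ nonempty slices of $E$ with fixed $j$th coordinate. Each satisfies the hypothesis in the other coordinates, so $|E|\ge H$.

For the second claim, number the coordinates so that $d_s$ is largest.

*Case 1: For some $j<s$ there are at least $d_j+1$ nonempty slices.* Let $H'$ and $W'$ be defined with $d_j$ omitted, so that $H=d_jH'$ and $W'\le W$. A level set of the coordinate sum meets each line in direction $s$ at most once. Hence $W'\le H'/d_s\le H'/d_j$. By induction,

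$$
|E\setminus\Pi|\ge(d_j+1)(H'-W')=H+(H'-d_jW')-W'\ge H-W.
$$

*Case 2: Every coordinate $j<s$ takes exactly $d_j$ values on $E$.* Each nonempty slice with fixed last coordinate has at least $\prod_{j<s}d_j$ points, so it is the full product of these value sets. Thus $E$ contains a product of chains of sizes $d_1,\dots,d_s$. The hyperplane $\Pi$ meets this product in an antichain, which has at most $W$ points. ∎

**Proof of Lemma 5.** Since $F(-y)=1-F(y)$ and the line sums vanish, replacing $(\gamma_j,\lambda_j)$ by $(-\gamma_j,-\lambda_j)$ only changes the sign of $T_S\nu$. We may therefore assume $\lambda_j>0$ for all $j\in S$.

For a vector $\mathbf r$ of nonnegative integers, define the moment $m(\mathbf r)=\sum_v\nu(v)(-v)^{\mathbf r}$ and the weight $w(\mathbf r)=\sum_j\lambda_jr_j$. Some moment is nonzero because $\nu\ne0$. The zero line sums give $m(\mathbf r)=0$ whenever some $r_j=0$. For large $t$, (4) and the geometric series give the absolutely convergent expansion

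$$
0=T_S\nu(t,\dots,t)=\sum_{\mathbf r}m(\mathbf r)\,e^{-tw(\mathbf r)}.
$$

Let $w_0$ be the least weight of an exponent with nonzero moment. Multiplying by $e^{tw_0}$ and letting $t\to\infty$ shows that the moments of weight $w_0$ sum to zero. So at least two of them are nonzero. Let $\mathbf a$ and $\mathbf b$ be the lexicographically least and greatest of their exponents. These vectors are distinct and have positive entries and equal weights.

It remains to bound the products. We use a leading-monomial argument like that of the footprint bound in coding theory (Geil & Høholdt, 2000). Order the exponents by weight, breaking ties lexicographically. This order is translation invariant, and $\mathbf a$ is the first exponent with a nonzero moment.

Suppose a nonzero polynomial $g(v)=\sum_{\mathbf r\le\mathbf a}g_{\mathbf r}(-v)^{\mathbf r}$, where $\le$ is entrywise, vanishes on the support of $\nu$. Let $\mathbf r^*$ be its last exponent with a nonzero coefficient. Then

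$$
0=\sum_v\nu(v)\,g(v)\,(-v)^{\mathbf a-\mathbf r^*}=\sum_{\mathbf r}g_{\mathbf r}\,m(\mathbf a+\mathbf r-\mathbf r^*)=g_{\mathbf r^*}\,m(\mathbf a)\ne0,
$$

a contradiction. Hence these $\prod_j(a_j+1)$ monomials are linearly independent on the support, and $\prod_j(a_j+1)\le N$. Reversing the rule for ties gives the same bound for $\mathbf b$. ∎
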